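# Limits of Data Driven Estimation of Switched Linear Systems with State Dependent Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a single-input single-output switched linear system of unknown order from $T$ noisy samples, when the switches are observed but their probabilities depend on the hidden state. For i.i.d. switches and Gaussian inputs, Sarkar, Rakhlin and Dahleh estimate the Hankel matrix at a polynomial rate, and they expect their results to extend to state dependent switching. We show that this extension fails. Assume subgaussian noise, bounded noise gains, bounded Markov parameters that decay geometrically in mean square, and switch probabilities within a fixed relative distance $\kappa\in(0,1)$ of uniform. However small $\kappa$ is, the minimax Frobenius error with Gaussian inputs is $\Theta((\log\log T)^2/\log T)$. No rate $o(1/\log T)$ is attainable even for fixed systems of order three. With designed inputs of unit average power and peak $\bar u\ge1$, the minimax error is $1/\bar u+T^{-\Delta/2}$ up to logarithmic factors, where $\Delta$ is explicit and tends to the i.i.d. exponent as $\kappa\to0$. For two modes separated by a hyperplane, with unknown order, Gaussian inputs and Gaussian noise, we prove the lower bound $\exp(-O(\sqrt{\log T}))$.

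## 1 Introduction

In many switched linear systems (SLS) the state determines, or at least influences, the next mode. We ask how accurately such a system can be learned when its state is hidden. The dynamics are
$$x_{t+1}=A_{\theta_t}x_t+Bu_t+\eta_{t+1},\qquad y_t=Cx_t+\zeta_t. \tag{1}$$
The dimension $n$ of $x_t$ is unknown. The scalar input $u_t$, the scalar output $y_t$ and the switch $\theta_t\in[s]=\{1,\dots,s\}$ are observed, and $\eta_t,\zeta_t$ are noise.

For i.i.d. switches, Sarkar, Rakhlin and Dahleh [1] estimate the Hankel matrix of (1) with error $\widetilde O(T^{-\Delta_s/2})$. Here $\Delta_s=\log(1/\rho)/\log(s/\rho)$ and $\rho$ is the mean-square decay rate. They close by suggesting that their results should extend readily to state dependent switches. We therefore draw $\theta_t$ from a probability vector $p(x_t)$. The following example shows what can go wrong.

**Example 1.** Let $x=(U,V,Y)$, let $v_t,\zeta_t$ be standard Gaussian, and set
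$$U_{t+1}=u_t,\quad V_{t+1}=\delta u_t+v_{t+1},\quad Y_{t+1}=\mathbf 1\{\theta_t=1\}V_t,\quad y_t=Y_t+\zeta_t.$$
Let $p_1(x)=s^{-1}e^{-\delta UV}$, clipped to $[(1-\kappa)/s,(1+\kappa)/s]$. The other modes share the remaining probability equally. Write $\varphi$ for the standard Gaussian density. Whenever $|\delta UV|\le\kappa/2$,
$$\varphi(V-\delta U)\,p_1(x)=s^{-1}e^{-\delta^2U^2/2}\varphi(V), \tag{2}$$
which is even in $V$. Thus the switch cancels the effect of the input on the values that reach the output. The sign of $C$ stays invisible until some $|U_tV_t|$ exceeds $\kappa/(2\delta)$. With Gaussian inputs this takes a time exponential in $\kappa/\delta$.

Every mode in this example occurs often, and the system is stable under all switch sequences. The difficulty is selection bias. We determine its cost when the order is unknown, show that it persists for a linear switching surface, and find the input amplitude needed to remove it.

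### 1.1 Related Work

The closest identification results are [1] and the single-trajectory bound of Rácz, Petreczky and Daróczy [2]. Both require switches independent of the noise. The bounds for partially observed bilinear systems in [3] concern dynamics modulated by an exogenous input. Dependence on a hidden state is the defining feature of recurrent switching models [4], whose identifiability is studied in [5]. We know of no earlier minimax rate for (1) with observed switches that depend on a hidden state.

Selection bias is classical in econometrics [6]. Identification from extreme observations, and the slow rates it can entail, appear in [7, 8]. Identification from the tail of the outcome appears in [9]. Our estimator for Gaussian inputs follows this general idea. Our bound on $p(x)$ is a sequential form of Rosenbaum's sensitivity model [10], and it makes the switch sequence a Santha–Vazirani source [11].

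We use standard testing arguments [12], moment matching as in lower bounds for mixtures [13], and the random-sign method for individual lower bounds [14]. Our contribution is the dynamical constructions and the resulting rates.

## 2 Preliminaries

Words are written in time order. For $w=w_1\cdots w_k\in[s]^k$, put $A_w=A_{w_k}\cdots A_{w_1}$, and let $g(w)=CA_wB$ be the corresponding Markov parameter of lag $k$. Write
$$\|g_k\|^2=s^{-k}\sum_{w\in[s]^k}g(w)^2.$$

**Definition 1** ([1], with uniform weights). The Hankel matrix has entries $\mathcal H_{v,w}=s^{-(|v|+|w|)/2}CA_vA_wB$, indexed by all finite words.

A word of length $k$ can be split in $k+1$ ways, so
$$\|\mathcal H\|_F^2=\sum_{k\ge0}(k+1)\|g_k\|^2. \tag{3}$$
If $x_0=0$ and $\theta_1\cdots\theta_k=w$, then
$$y_{k+1}=\langle G_w,u\rangle+\nu_w, \tag{4}$$
where $u=(u_0,\dots,u_k)$ and
$$G_w=\big(g(w_{j+1}\cdots w_k)\big)_{j=0}^k,\qquad \nu_w=\sum_{j=0}^kCA_{w_{j+1}\cdots w_k}\eta_{j+1}+\zeta_{k+1}.$$
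The variable $\nu_w$ is defined whether or not $w$ occurs.

A system $M$ consists of its matrices, its switching rule and its noise laws. The system $-M$ is obtained by replacing $C$ with $-C$. Throughout, $s\ge2$ and $\kappa,\rho\in(0,1)$ are fixed, and $T$ is sufficiently large. Constants, including those in $\asymp$, depend only on $s,\kappa,\rho$. The notation $\widetilde O,\widetilde\Theta$ also hides powers of $\log T$.

## 3 Contributions

The assumptions are stated in Section 4.

- **Exact rates for Gaussian inputs.** Suppose the switch probabilities stay within relative distance $\kappa$ of uniform. Then the minimax error of the lag-$k$ Markov parameters is of order $\min\{1,k^{3/2}/\log T\}$. Under geometric decay, the minimax Hankel error is of order $(\log\log T)^2/\log T$ (Theorem 1).
- **A pointwise lower bound.** In the same model, system dependent constants, which [1] allows, do not restore a polynomial rate. This holds already at order three (Theorem 2).
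- **Piecewise linear systems.** With Gaussian inputs, no polynomial rate holds uniformly in the order, even for a known switching hyperplane and known Gaussian noise (Theorem 3). For this model we prove lower bounds only.
- **Input design.** In the model of Theorem 1, we determine the trade-off between accuracy and peak input amplitude at fixed energy, up to logarithmic factors (Theorem 4).

## 4 Problem Formulation and Discussion

### 4.1 Data Generation

An experiment divides $T$ time steps, in advance, into rollouts. Each rollout starts from $x_0=0$ and records $(u_{t-1},\theta_t,y_t)$ for $t=1,2,\dots$. *Gaussian inputs* are i.i.d. $\mathcal N(0,1)$. Our first two assumptions are normalized versions of those in [1].

**Assumption 1.** The sequences $(\eta_t)$ and $(\zeta_t)$ are i.i.d. and independent of each other. For all $z$ and $\beta$, they satisfy $\mathbb Ee^{\langle z,\eta_t\rangle}\le e^{\|z\|^2/2}$ and $\mathbb Ee^{\beta\zeta_t}\le e^{\beta^2/2}$.

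**Assumption 2.** For all words $w$ and modes $i$, we have $|g(w)|\le1$, $\|CA_w\|\le1$ and $\|A_i\|\le\sqrt s$. The matrix $s^{-1}\sum_iA_i\otimes A_i$ has spectral radius at most $\rho$.

**Assumption 3.** The switch $\theta_t$ is drawn from $p(x_t)$ using fresh randomness, and $|sp_i(x)-1|\le\kappa$ for all $i$ and $x$.

We call probability vectors satisfying this bound *admissible*. Let $\mathcal M$ be the class of systems of any finite order satisfying Assumptions 1–3. Let $\mathcal M_\rho$ be the subclass with
$$\|g_k\|^2\le\rho^k\qquad(k\ge0). \tag{5}$$
This is the order-independent form of the decay used to bound the truncation error in [1].

The *minimax error* is the infimum of all $r$ for which some experiment and estimator have error at most $r$, with probability at least $9/10$, on every system in the class. The *Hankel error* is $\|\widehat{\mathcal H}-\mathcal H\|_F$.

### 4.2 Significance of $\kappa$

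For open-loop inputs, Assumption 3 gives
$$\Big(\frac{1-\kappa}s\Big)^k\le\mathbb P(\theta_1\cdots\theta_k=w\mid\text{all inputs and noises})\le\Big(\frac{1+\kappa}s\Big)^k. \tag{6}$$
So selection can distort the law of $(u,\nu_w)$ by a factor $e^{O(k)}$, and no more. An estimator must use observations at which a small change of $g$ has a larger effect than this distortion. It can wait for extreme observations (Section 5.1) or create them (Section 5.4).

## 5 Algorithmic Details and Lower Bounds

### 5.1 Hankel estimation with Gaussian inputs

We replace regression by a ratio of exponential moments, in which the unknown noise law cancels.

**Algorithm 1: Tilted moment estimates**

**Input:** $N$ rollouts of length $k+1$. **Output:** $\widehat G_w$ for $w\in[s]^k$.

1. Set $\alpha^2=(\log N)/40$ and $\beta=\alpha/\sqrt{k+2}$. Choose a $1/2$-net $\mathcal S$ of the unit sphere of $\mathbb R^{k+1}$ with at most $5^{k+1}$ points.
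2. For $e\in\pm\mathcal S$, let $\bar Z_w(e)$ be the average over the rollouts of
$$Z_w(e)=\mathbf 1\{\theta_1\cdots\theta_k=w\}\exp(\alpha\langle e,u\rangle+\beta y_{k+1}).$$
3. Return $\widehat G_w=0$ if $w$ was not observed. Otherwise return a minimizer over $G$ of
$$\max_{e\in\mathcal S}\Big|\langle e,G\rangle-\frac1{2\alpha\beta}\log\frac{\bar Z_w(e)}{\bar Z_w(-e)}\Big|.$$

**Proposition 1.** There is $c>0$ such that the following holds for $M\in\mathcal M$, Gaussian inputs and $1\le k\le c\log N$. With probability at least $1-40N^{-1/2}$,
$$\max_{w\in[s]^k}\|\widehat G_w-G_w\|\le\frac{80\sqrt{k+2}}{\log N}\Big(k\log\frac{1+\kappa}{1-\kappa}+\log3\Big).$$

The proof is in Section C.1. The resulting rates are optimal up to constants.

**Theorem 1.** Let the inputs be Gaussian.

(a) Uniformly in $k\ge1$, the minimax error over $\mathcal M$ for the loss $\max_{w\in[s]^k}|\widehat g(w)-g(w)|$ is
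$$\asymp\min\{1,\ k^{3/2}/\log T\}.$$

(b) The minimax Hankel error over $\mathcal M_\rho$ is
$$\asymp(\log\log T)^2/\log T.$$

Both lower bounds hold with Gaussian noise, when everything except the sign of $C$ is known.

The proof is in Section C.2. The hard system accumulates noise of standard deviation about $\sqrt k$, and then spreads the selection over about $k$ switches. This hides a gain of order $k^{3/2}/\log T$. For part (b), the gain must also be present on a constant fraction of all words. We achieve this by letting one block of switches hide a whole batch of inputs.

In particular, the error in (a) vanishes exactly when $k=o((\log T)^{2/3})$. With i.i.d. switches, [1] uses lags of order $\log T$.

### 5.2 A fixed system of order three

The hard systems in Theorem 1 depend on $T$. The next result removes this dependence.

**Theorem 2.** Let $r_T=o(1/\log T)$. For every sequence of Gaussian-input experiments and estimators, there is a system in $\mathcal M_\rho$, of order three and with Gaussian noise, such that
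$$\limsup_{T\to\infty}\mathbb P\big(\|\widehat{\mathcal H}_T-\mathcal H\|_F>r_T\big)\ge\tfrac12.$$

The proof is in Section C.3.

### 5.3 Switching on a hyperplane

One might attribute these results to the freedom in choosing $p(\cdot)$. We now take $s=2$ and replace Assumption 3 by
$$\theta_t=1\iff h^\top x_t>0. \tag{7}$$
With Gaussian noise, this is a finite-dimensional model at each order.

**Theorem 3.** Let the inputs be Gaussian. In each case below there is a system $M$ satisfying Assumptions 1–2, (5) and (7) with the following property. Every estimator has Hankel error at least $r$, with probability at least $1/4$, on $M$ or on $-M$.

(a) The order is $4$, the process noise is subgaussian, and $r=1/(256\log T)$.

(b) The order is $8m+4$ for any given $m\ge1$, all noise is Gaussian, and $r=c^mT^{-1/m}/\log T$, where $c=c(\rho)>0$.

Taking $m=\lceil\sqrt{\log T}\rceil$ in (b) gives $r=\exp(-O(\sqrt{\log T}))$.

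The proof is in Section C.4. The bound in (b) is not caused by a rarely visited mode. With high probability, all switch probabilities given the previous state and input are $1/2+o(1)$.

### 5.4 Input design

We now allow any inputs, including adaptive ones, that satisfy
$$|u_t|\le\bar u,\qquad\sum_tu_t^2\le T, \tag{8}$$
where $\bar u\ge1$. The energy budget equals the expected energy of Gaussian inputs.

Let $p^*$ have $\lfloor s/2\rfloor$ entries equal to $(1+\kappa)/s$, as many equal to $(1-\kappa)/s$, and one entry $1/s$ if $s$ is odd. Define
$$\lambda=\log\frac1\rho,\qquad\Psi(\tau)=\log\Big(\frac1s\sum_i(p_i^*)^{-\tau}\Big),\qquad\Delta=\max_{0\le\tau\le1}\frac{\tau\lambda}{\lambda+\Psi(\tau)}. \tag{9}$$
As $\kappa\to0$ we have $\Psi(\tau)\to\tau\log s$, and hence $\Delta\to\Delta_s$.

**Algorithm 2: Impulses of several sizes**

1. Set $K=\lceil(\log T)/\lambda\rceil$, $J=\lfloor\log_2\min\{\bar u,\sqrt T/2\}\rfloor$ and $N=T/(2(J+1)(K+1))$. Let $\sigma$ be a large constant times $\log T$.
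2. For $0\le j\le J$, perform $\lceil N4^{-j}\rceil$ rollouts of length $K+1$, with $u_0=2^j$ and all other inputs zero.
3. For each word $w$ with $|w|\le K$, choose a rollout of largest amplitude whose switches begin with $w$. If it exists and $|y_{|w|+1}|>2\sigma$, set $\widehat g(w)=y_{|w|+1}/u_0$.
4. Set all other $\widehat g(w)$ to zero, and return the Hankel matrix of $\widehat g$.

**Theorem 4.** Under (8), the minimax Hankel error over $\mathcal M_\rho$ is
$$\widetilde\Theta\big(1/\bar u+T^{-\Delta/2}\big),$$
uniformly in $\bar u\ge1$. Algorithm 2 attains it. The second term is already necessary for i.i.d. switches with law $p^*$.

The proof is in Section C.5. A polynomial rate therefore requires polynomially large inputs. Once $\bar u\ge T^{\Delta/2}$, state dependence costs only logarithmic factors relative to the worst admissible i.i.d. law.

## 6 Discussion

For Gaussian inputs, the polynomial rate of [1] does not survive an arbitrarily small dependence of the switches on the hidden state. No change of estimator restores it. Under Assumption 3, concentrating the same energy in rare large impulses restores a polynomial rate.

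Our lower bounds concern the Hankel matrix, which describes the response to an imposed switch sequence and is the object from which [1] computes reduced models. They do not rule out predicting the output under the original inputs and switching rule. The hard systems have singular process noise covariance, as [1] permits.

We have not determined the optimal dependence on $\kappa$ in Theorem 1, or an upper bound matching Theorem 3.

## A Probabilistic Inequalities

For a standard Gaussian $Z$ and $m\le\log T$, Chernoff's bound gives
$$\mathbb P(|Z|>2\sqrt{\log T})\le2T^{-2},\qquad\mathbb P(\chi_m^2>12\log T)\le2^{m/2}T^{-3}\le T^{-2}. \tag{10}$$

We use the two-point bound [12]. If two parameters are at distance $2r$, then the two probabilities of an error of at least $r$ sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the data laws. In particular, if $\mathrm{TV}(M,-M)\le1/2$, the Hankel error is at least $\|\mathcal H\|_F$ with probability at least $1/4$ on one of these two systems.

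**Proposition 2 (Sign flip).** Let $\zeta_t$ be standard Gaussian. Suppose that under $M$ the data and a vector $V$ of hidden scalars have joint density
$$F(u,\theta,V)\prod_t\varphi(y_t-Y_t(\theta,V)).$$
Here $Y_t=Cx_t$, the factor $F$ collects the process noise densities and switch probabilities, and the input policy is absorbed in the reference measure.

Let $V\mapsto V'$ negate a set of coordinates determined by $\theta$, and suppose that $Y_t(\theta,V')=-Y_t(\theta,V)$ for all $t$. If $F(u,\theta,V')\ge e^{-\varepsilon}F(u,\theta,V)$ on an event $\mathcal E$, then
$$\mathrm{TV}(M,-M)\le\mathbb P_M(\mathcal E^c)+\varepsilon.$$

*Proof.* The factor $F$ does not involve $C$. Hence, under $-M$, the data and $V'$ have a joint density whose value at $(u,\theta,y,V)$ is
$$F(u,\theta,V')\prod_t\varphi(y_t-Y_t(\theta,V)).$$
On $\mathcal E$ this is at least $1-\varepsilon$ times the density under $M$. Integrate the positive part of the difference, and then marginalize out the hidden variables. ∎

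In Example 1, negate those $V_t$ for which $\theta_t=1$. By (2), for every input policy,
$$\mathrm{TV}(M,-M)\le\mathbb P_M\big(\max_t|\delta U_tV_t|>\kappa/2\big). \tag{11}$$
This system has $g(1)=\delta$ and $\|\mathcal H\|_F=|\delta|\sqrt{2/s}$. It belongs to $\mathcal M_\rho$ if $\delta^2\le\rho$.

## B Miscellaneous Constructions

**Proposition 3 (A gated delay line).** Let $d,L\ge1$, $0<\delta\le1$ and $f:[s]^L\to[-1,1]$. There are matrices and Gaussian noises satisfying Assumptions 1–2 with the following properties.

1. For $t\ge1$ we have $y_{t+L}=f(\theta_t\cdots\theta_{t+L-1})V_t+\zeta_{t+L}$, and earlier outputs equal $\zeta_t$. Here $V_t=\delta U_t+v_t$ and $U_t=u_{t-d}$, with $U_t=0$ for $t<d$. The $v_t\sim\mathcal N(0,\min\{t,d\})$ are independent.
2. The only nonzero Markov parameters have lag $d+L-1$. They equal $\delta f$ evaluated at the last $L$ letters.
3. Almost surely, $x_t$ determines $(U_j,V_j)$ for $\max\{1,t-L\}\le j\le t$. It also determines $\theta_j$ for these $j$ with $j<t$.

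*Proof.* Use coordinates $z^{(1)},\dots,z^{(d)}$, and coordinates $z^w$ for $1\le|w|\le L$. Identify $z^\emptyset$ with $z^{(d)}$. Set
$$z^{(1)}_{t+1}=\delta u_t+\eta^{(1)}_{t+1},\qquad z^{(j+1)}_{t+1}=z^{(j)}_t+\eta^{(j+1)}_{t+1},$$
$$z^{wi}_{t+1}=\sqrt s\,\mathbf 1\{\theta_t=i\}z^w_t,\qquad Cx=s^{-L/2}\sum_{|w|=L}f(w)z^w,$$
with independent standard Gaussian $\eta^{(j)}_t$ and $\zeta_t$. Add a separate noiseless shift register holding the last $d+L$ inputs.

With $V_t=z_t^{(d)}$, properties 1 and 2 follow by iteration. At depth $j\le\min\{L,t-1\}$, exactly one $z_t^w$ is nonzero almost surely. Its index is $\theta_{t-j}\cdots\theta_{t-1}$ and its value is $s^{j/2}V_{t-j}$. Depths $j\ge t$ are zero. This gives property 3.

Each $A_i$ sends distinct basis vectors to orthogonal vectors of norm at most $\sqrt s$. All sufficiently long products vanish, so the spectral radius in Assumption 2 is zero. For $|v|=j\le L$, the row $CA_v$ has at most $s^{L-j}$ nonzero entries, each of size at most $s^{(j-L)/2}$. For $|v|>L$ it has at most one nonzero entry, of size at most one. Thus $\|CA_v\|\le1$. ∎

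The next result says that admissible switching can reduce the probability of most words by exactly the same exponentially small factor.

**Proposition 4 (Uniform suppression).** Let
$$\gamma=\frac{\sqrt{1+\kappa}+\sqrt{1-\kappa}+s-2}{s}<1,\qquad r_0=\gamma^{m/2}.$$
For all large $m$ there is a set $W_0\subset[s]^m$ with $|W_0|\ge\frac34s^m$ and the following property. For each $r\in[r_0,1]$ there is a law $P_r$ on $[s]^m$ whose one-step conditional laws are admissible and which satisfies $P_r(w)=rs^{-m}$ for all $w\in W_0$.

*Proof.* Put $\epsilon(1)=1$, $\epsilon(2)=-1$, and $\epsilon(i)=0$ otherwise. For a uniformly random word $w$, define
$$X_0=1,\qquad X_{j+1}=X_j+\epsilon(w_{j+1})\min\{\kappa X_j,\ X_j-r_0\}.$$
This is a martingale, bounded below by $r_0$ and absorbed there. Let $W_0=\{w:X_m=r_0\}$.

Write $D_j=X_j-r_0$. While $D_j>0$, we have $D_{j+1}=D_j(1+\epsilon(w_{j+1})\kappa_j)$ with a predictable $\kappa_j\in[\kappa,1]$. The function $\sqrt{1+z}+\sqrt{1-z}$ decreases on $[0,1]$, so $\mathbb E\sqrt{D_j}\le\gamma^j$. For $j\ge m/2$, Markov's inequality gives
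$$\mathbb P(D_j>\kappa r_0)\le\kappa^{-1/2}\gamma^{m/4}.$$

If $0<D_j\le\kappa r_0$, the letter $2$ causes absorption at the next step. Absorption happens at most once, so $\sum_{j<m}\mathbb P(0<D_j\le\kappa r_0)\le s$. Choosing the best $j\in[m/2,m)$ gives
$$\mathbb P(D_m>0)\le\kappa^{-1/2}\gamma^{m/4}+\frac{s}{\lfloor m/2\rfloor},$$
which is at most $1/4$ for large $m$.

Finally, put $q=(1-r)/(1-r_0)$ and $X_j^r=1-q+qX_j$. This is a positive martingale starting at one, and $|X^r_{j+1}-X^r_j|\le\kappa X^r_j$. The law $P_r(w)=s^{-m}X_m^r(w)$ therefore has admissible conditional probabilities $X^r_{j+1}/(sX^r_j)$. On $W_0$ we have $X_m^r=r$. ∎

**Proposition 5 (Power sums).** For $m\ge1$ and $\omega=100^{-m}$, there are $a_1,\dots,a_m,b_1,\dots,b_m\in(0,2)$ with
$$\sum_ia_i-\sum_ib_i=\omega,\qquad\sum_ia_i^j=\sum_ib_i^j\quad(2\le j\le m).$$

*Proof.* Let $a_i=i/m$ and $P(z)=\prod_i(1-a_iz)$. Let $Q$ be the degree-$m$ Taylor polynomial of $e^{\omega z}P(z)$. The absolute values of the coefficients of $Q-P$ sum to at most $2^{m+1}\omega$. So the monic polynomials $P^*(x)=x^mP(1/x)$ and $Q^*(x)=x^mQ(1/x)$ differ by at most $2\cdot4^m\omega$ on $[0,2]$.

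At the points $(j+\frac12)/m$, $0\le j\le m$, the values of $P^*$ alternate in sign. Their sizes are at least
$$(2m)^{-m}j!\,(m-j)!\ge(4e)^{-m}>2\cdot4^m\omega.$$
Hence $Q^*$ has $m$ roots $b_i\in(0,2)$, and $Q(z)=\prod_i(1-b_iz)$. The claim follows by comparing coefficients in $\log Q-\log P=\omega z+O(z^{m+1})$. ∎

## C Proofs from the main paper

### C.1 Proof of Proposition 1

By Assumptions 1–2, $\|G_w\|^2\le k+1$. The variable $\nu_w$ is centered, independent of $u$, and subgaussian with variance proxy $k+2$. By (4) and (6),
$$\mathbb EZ_w(e)=\vartheta_{w,e}\,s^{-k}\exp\big(\tfrac12\|\alpha e+\beta G_w\|^2\big)\,\mathbb Ee^{\beta\nu_w}, \tag{12}$$
where $(1-\kappa)^k\le\vartheta_{w,e}\le(1+\kappa)^k$. Jensen's inequality gives $\mathbb EZ_w(e)\ge((1-\kappa)/s)^k$. Dropping the indicator gives
$$\mathbb EZ_w(e)^2\le\exp\big(2\|\alpha e+\beta G_w\|^2+2\beta^2(k+2)\big)\le e^{10\alpha^2}=N^{1/4}.$$

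By Chebyshev's inequality and a union bound, all ratios $\bar Z_w(e)/\mathbb EZ_w(e)$ lie in $[1/2,3/2]$, except with probability
$$40\Big(\frac{5s^3}{(1-\kappa)^2}\Big)^kN^{-3/4}.$$
This is at most $40N^{-1/2}$ if $c$ is small. On the good event, (12) yields
$$\Big|\log\frac{\bar Z_w(e)}{\bar Z_w(-e)}-2\alpha\beta\langle e,G_w\rangle\Big|\le k\log\frac{1+\kappa}{1-\kappa}+\log3=:D.$$
The minimizing property of $\widehat G_w$ gives $|\langle e,\widehat G_w-G_w\rangle|\le D/(\alpha\beta)$ for all $e\in\mathcal S$. Since $\mathcal S$ is a $1/2$-net, $\|\widehat G_w-G_w\|\le2D/(\alpha\beta)$. This is the stated bound. ∎

### C.2 Proof of Theorem 1

**Upper bounds.** For (a), use Proposition 1 with $N=\lfloor T/(k+1)\rfloor$ if $k\le(\log T)^{2/3}$. Otherwise output zero.

For (b), use Proposition 1 with $k=\lceil3\log\log T/\log(1/\rho)\rceil$. For $|v|\le k$, every word $w\in[s]^k$ ending in $v$ supplies an estimate of $g(v)$, namely a coordinate of $\widehat G_w$. Let $\widehat g(v)$ be the average of these estimates. By Jensen's inequality,
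$$\sum_{j\le k}\|\widehat g_j-g_j\|^2\le s^{-k}\sum_{w\in[s]^k}\|\widehat G_w-G_w\|^2=O(k^3/\log^2T).$$
Set $\widehat g=0$ on longer words. By (3) and (5), the squared Hankel error is $O(k^4/\log^2T+k\rho^k)$, and $\rho^k\le(\log T)^{-3}$.

**Lower bounds.** For bounded $k$, use Example 1 with its input delayed by $k-1$ steps and with $\delta=\kappa/(16\log T)$. If $|U_t|,|v_t|\le2\sqrt{\log T}$, then $|\delta U_tV_t|\le\kappa/2$. So (10) and (11) prove (a) in this case.

For large $k$, put $m=\min\{\lfloor k/4\rfloor,\lfloor\log T\rfloor\}$. Choose $\ell$ with $1/(4s)<ms^{-\ell}\le1/4$, and set $L=2m+\ell$ and $d=k+1-L$. For large $m$ we have $\ell\le m$, and hence $d\ge m$. With $r_0$ from Proposition 4, put
$$\delta=\min\Big\{1,\ \frac{\sqrt m\,\log(1/r_0)}{48\log T}\Big\}\asymp\min\Big\{1,\ \frac{k^{3/2}}{\log T}\Big\}. \tag{13}$$

*Step 1: the matrices.* Call the word $21^{\ell-1}$ the *marker*. Two occurrences of it cannot overlap. Let $W$ consist of the words of $W_0$ that contain no marker. By a union bound, $|W|\ge s^m/2$.

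Let $f$ be the indicator of the words of length $L$ whose first marker starts in one of the first $m$ positions and is immediately followed by a word of $W$. Use the system of Proposition 3.

Under the uniform law, the events that markers start at two given positions are disjoint or independent. By Bonferroni's inequality, a marker starts in the first $m$ positions with probability at least $\frac78ms^{-\ell}$. The $m$ letters after the first marker are uniform. Therefore
$$s^{-L}\sum_wf(w)\ge\frac1{10s}. \tag{14}$$

*Step 2: the switching rule.* For a marker starting at time $\tau\ge1$, define its *batch* and its *score* by
$$\mathcal B_\tau=\{t\ge1:\ \tau-m<t\le\tau,\ \text{no marker starts in }[t,\tau)\},\qquad\Lambda_\tau=\frac\delta d\sum_{t\in\mathcal B_\tau}U_tV_t.$$
Different markers have disjoint batches.

When the marker is complete, a *trial* begins. The next $m$ switches are drawn sequentially from $P_r$, where
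$$r=\max\big\{r_0,\ \exp(-2\max\{\Lambda_\tau,0\})\big\}.$$
If a new marker is completed during a trial, that trial ends and the new marker's trial begins. Outside trials, switches are uniform.

A trial *succeeds* if its $m$ letters form a word of $W$. Such a trial is never interrupted. By the definition of $f$, the variable $V_t$ reaches the output exactly when $t$ belongs to the batch of a successful trial.

The rule looks back fewer than $L$ steps. By property 3 of Proposition 3, it is a time-invariant function of the state. (Define it to be uniform on states not of the form described there.) It satisfies Assumption 3 by Proposition 4.

*Step 3: indistinguishability.* Let $\mathcal E$ be the event that $2|\Lambda_\tau|\le\log(1/r_0)$ for every marker. Apply Proposition 2, negating the $V_t$ in the batches of all successful trials. This negates every $Cx_t$.

Since the batches are disjoint, only the factors of $F$ belonging to successful trials can change. For such a trial, the Gaussian densities of the batch contribute $e^{\Lambda_\tau}$ times a function that is even in each $V_t$. (Indices $t<d$ have $U_t=0$.) On $\mathcal E$, the switches of the trial contribute $s^{-m}e^{-2\max\{\Lambda_\tau,0\}}$. The product is an even function times $e^{-|\Lambda_\tau|}$, so it is unchanged by the negation. Hence $\mathrm{TV}(M,-M)\le\mathbb P_M(\mathcal E^c)$.

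By (10), with probability at least $1-2/T$, every window of at most $m$ consecutive indices satisfies
$$\sum U_t^2\le12\log T,\qquad\sum v_t^2\le12d\log T.$$
In that case the Cauchy–Schwarz inequality and (13) give
$$|\Lambda_\tau|\le\frac\delta d(\delta+\sqrt d)\,12\log T\le\frac{24\delta\log T}{\sqrt m}\le\frac12\log\frac1{r_0}.$$
Thus $\mathrm{TV}(M,-M)\le2/T$.

*Step 4: conclusion.* Some Markov parameter of lag $k$ equals $\delta$, so the two-point bound proves (a).

For (b), take $k=\lfloor\log\log T/\log(1/\rho)\rfloor$. Then $\delta^2\le1/\log T\le\rho^k$, so both $M$ and $-M$ belong to $\mathcal M_\rho$. By (3) and (14),
$$\|\mathcal H\|_F^2\ge\frac{(k+1)\delta^2}{10s}\asymp\frac{(\log\log T)^4}{\log^2T}.\qquad∎$$

### C.3 Proof of Theorem 2

For an increasing sequence $T_j$, put
$$R_j=2\sqrt{\log T_j},\qquad\delta_j=\frac{\kappa2^{-j}}{6R_j^2},\qquad\mathcal B_j=\{|U|\le R_j,\ |V|\le2R_j\}.$$
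Since $r_T\log T\to0$, we can choose the sequence so that $\delta_j\sqrt{2/s}>r_{T_j}$ for all $j$ and $\sum_j\delta_j\le\sqrt\rho$.

For signs $\epsilon=(\epsilon_j)$, let $\delta^{(j)}=\sum_{i\le j}\epsilon_i\delta_i$ and $\delta=\lim_j\delta^{(j)}$. Use the dynamics of Example 1 with
$$p_1(x)=\frac1s\exp\Big(-\sum_j\Lambda_j\mathbf 1_{\mathcal B_j}\Big),\qquad\Lambda_j=\log\frac{\varphi(V-\delta^{(j)}U)}{\varphi(V-\delta^{(j-1)}U)}.$$
The other modes again share the remainder equally. On $\mathcal B_j$ we have $|\Lambda_j|\le3\delta_jR_j^2=\kappa2^{-j-1}$. So the exponent has size at most $\kappa/2$, and the system belongs to $\mathcal M_\rho$.

The boxes are nested. On $\mathcal B_j$, the terms with index at least $j$ therefore telescope:
$$\varphi(V-\delta U)p_1(x)=\frac1s\varphi(V-\delta^{(j-1)}U)\exp\Big(-\sum_{i<j}\Lambda_i\mathbf 1_{\mathcal B_i}\Big).$$
The right side does not depend on $\epsilon_j$.

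The data are generated from the i.i.d. triples $(U_t,\theta_t,V_t\mathbf 1\{\theta_t=1\})$ and independent output noise. By (10), $\mathbb P(\mathcal B_j^c)\le4T_j^{-2}$. Flipping $\epsilon_j$ thus changes the mode-1 part of the law of a triple by at most $8T_j^{-2}$ in $L^1$. The remaining part changes by at most the same amount, because the law of $U_t$ is fixed. For $T_j$ samples, the total variation distance is at most $8/T_j$.

Now draw the signs independently and uniformly. By the two-point bound, the average probability of an error exceeding $r_{T_j}$ is at least $\frac12(1-8/T_j)$. By the reverse Fatou lemma, the average of the limit superior of these probabilities is at least $1/2$. Hence some fixed sign sequence has limit superior at least $1/2$. ∎

### C.4 Proof of Theorem 3

**(a)** Put $R=4\sqrt{\log T}$, $\chi=1/(16R)$ and $\delta=\chi/R$. Use the dynamics of Example 1 with a fourth coordinate $\xi_t/7$ that consists of fresh noise. Let $\theta_t=1$ exactly when $\xi_t<U_t/R$. It remains to specify the law of $\xi_t$ given $v_t=v$.

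For $|v|>R$, let this law be uniform on $[-1,1]$. For $|v|\le R$, prescribe
$$\mathbb P(\xi_t<z\mid v)=H(z,v):=\tfrac12\exp\big(z/4-\chi zv-\chi^2z^2/2\big),\qquad|z|\le1.$$
The derivative of $\log H$ in $z$ lies in $[1/8,3/8]$. So $H$ is increasing, and
$$H(-1,v)\in[0.34,0.45],\qquad1-H(1,v)\in[0.27,0.44].$$
Put the mass $H(-1,v)$ at $-3$. Put the mass $1-H(1,v)$ at the point that makes the conditional mean zero. The interval $[-1,1]$ has mass at most $0.39$, so this point lies in $(1,7)$. Hoeffding's lemma, applied conditionally on $v_t$, verifies Assumption 1.

For $|U|,|v|\le R$ and $V=\delta U+v$,
$$\varphi(v)H(U/R,v)=\tfrac12e^{U/(4R)}\varphi(V).$$
Let $\mathcal E$ be the event that all $|U_t|$ and $|v_t|$ are at most $R/2$. Negating $V_t$ replaces $v_t$ by $-v_t-2\delta U_t$, which still has size at most $R$ on $\mathcal E$. Apply Proposition 2 with the $\xi_t$ integrated out, negating those $V_t$ for which $\theta_t=1$. This gives $\mathrm{TV}(M,-M)\le4/T$. Finally, $\|\mathcal H\|_F=\delta=1/(256\log T)$.

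**(b)** Let $\Phi$ be the standard Gaussian distribution function. The even function $\log(4\Phi(z)\Phi(-z))$ is analytic near zero, with expansion
$$\log(4\Phi(z)\Phi(-z))=\sum_{j\ge1}c_jz^{2j},\qquad c_1=-2/\pi,\qquad|c_j|\le D^j,$$
for an absolute constant $D\ge1$. Take $a_i,b_i,\omega$ from Proposition 5, and set
$$\varepsilon^2=\frac{\rho^{3m}T^{-1/m}}{720D\log T},\qquad\delta=\frac4\pi\,\omega\varepsilon^2.$$
Let $f_1,\dots,f_{4m}$ list the linear forms $\pm\varepsilon\sqrt{a_i}\,(U+V)$ and $\pm\varepsilon\sqrt{b_i}\,(U-V)$.

*The system.* The state consists of $z^0,\dots,z^{4m}\in\mathbb R^2$ and two scalars $Y,\xi$. Let $v_t,\xi_t,\zeta_t$ be independent standard Gaussians. Set
$$z^0_t=(U_t,V_t)=(u_{t-1},\ \delta u_{t-1}+v_t),\qquad z^1_{t+1}=\mathbf 1\{\theta_t=2\}z_t^0,$$
$$z^{j+1}_{t+1}=\mathbf 1\{\theta_t=1\}z^j_t\quad(1\le j<4m),\qquad Y_{t+1}=\mathbf 1\{\theta_t=1\}(z_t^{4m})_2.$$
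Let $Cx=Y$ and $h^\top x=\xi+\sum_{j=1}^{4m}f_j(z^j)$.

The matrices are partial shifts, and all sufficiently long products vanish. The only nonzero Markov parameter is $g(21^{4m})=\delta\le\rho^{3m}$. Thus Assumptions 1–2 and (5) hold.

*Trials.* At most one of $z^1_t,\dots,z_t^{4m}$ is nonzero. Each occurrence of $\theta_t=2$ starts a trial that uses the pair $(U_t,V_t)$, and this pair affects no other trial. The trial fails at the next $2$ and succeeds after $4m$ ones. The value $V_t$ reaches the output only on success. Integrating out $\xi$, the probability of success is
$$S(U,V)=F_a(U+V)F_b(U-V),\qquad F_a(z)=\prod_i\Phi(\varepsilon\sqrt{a_i}z)\,\Phi(-\varepsilon\sqrt{a_i}z),$$
with $F_b$ defined in the same way.

*Cancellation.* Let $\mathcal E$ be the event that all $|U_t|$ and $|v_t|$ are at most $2\sqrt{\log T}$. On $\mathcal E$, both $z=U_t+V_t$ and $z=U_t-V_t$ satisfy $z^2\le36\log T$, and hence $2D\varepsilon^2z^2\le T^{-1/m}/10$. Proposition 5 gives
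$$\Big|\log\frac{F_a(z)}{F_b(z)}+\frac2\pi\omega\varepsilon^2z^2\Big|\le m\sum_{j>m}(2D\varepsilon^2z^2)^j\le\frac{2m}{10^{m+1}T}.$$
It follows that
$$\log\frac{S(U,V)}{S(U,-V)}=-\frac8\pi\omega\varepsilon^2UV+E,\qquad|E|\le\frac1{25T}.$$
The main term is cancelled exactly by
$$\log\frac{\varphi(V-\delta U)}{\varphi(-V-\delta U)}=2\delta UV.$$

Negate $V_t$ in every successful trial. There are at most $T$ such trials, so Proposition 2 gives $\mathrm{TV}(M,-M)\le4/T+1/25$. Finally,
$$\|\mathcal H\|_F\ge2^{-(4m+1)/2}\delta\ge c^mT^{-1/m}/\log T.\qquad∎$$

### C.5 Proof of Theorem 4

Let $\tau\in(0,1]$ attain the maximum in (9).

**Upper bound.** Algorithm 2 uses at most $(J+1)(N+1)(K+1)\le T$ steps. Its energy is at most $(J+1)N+\sum_{j\le J}4^j\le T$.

Let $P_j(w)$ be the probability that a rollout of amplitude $2^j$ begins with $w$. There are $T^{O(1)}$ words of length at most $K$, and each $\nu_w$ has variance proxy $O(\log T)$. If the constant in $\sigma$ is large enough, union bounds show that both of the following hold with probability at least $9/10$:

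- $|\nu_w|\le\sigma$ in every rollout and for every $|w|\le K$, whether or not $w$ occurs.
- Each $w$ with $|w|\le K$ is observed at every amplitude $2^j$ for which $N4^{-j}P_j(w)\ge\sigma$.

Let $j(w)$ be the largest index at which $w$ is observed, with $j(w)=-1$ if there is none. The first property and the threshold in Algorithm 2 give
$$|\widehat g(w)-g(w)|\le\min\{|g(w)|,\ 3\sigma2^{-j(w)}\}.$$
If $j(w)<J$, the second property gives $4^{-j(w)-1}\le\min\{1,\sigma/(NP_{j(w)+1}(w))\}$. So in all cases
$$4^{-j(w)}\le4^{-J}+4\sum_{j=0}^J\Big(\frac{\sigma}{NP_j(w)}\Big)^\tau.$$

The conditional law of a switch given the earlier switches is an average of admissible vectors, so it is admissible. The extreme admissible vectors are the permutations of $p^*$. By convexity and induction on $k$,
$$s^{-k}\sum_{|w|=k}P_j(w)^{-\tau}\le e^{k\Psi(\tau)}.$$
Combining these bounds with (5), for $k\le K$,
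$$\|\widehat g_k-g_k\|^2=\widetilde O\Big(\bar u^{-2}+T^{-1}+\min\{e^{-\lambda k},\ T^{-\tau}e^{k\Psi(\tau)}\}\Big).$$
The minimum is at most $T^{-\tau\lambda/(\lambda+\Psi(\tau))}=T^{-\Delta}$. Lags beyond $K$ contribute $\widetilde O(T^{-1})$ to (3). Since $\Delta\le1$, summing over $k$ proves the upper bound.

**The first lower bound.** In Example 1, take $\delta=\kappa\sqrt\rho/(8\bar u\sqrt{\log T})$. If $|v_t|\le2\sqrt{\log T}$, then $|\delta U_tV_t|\le\kappa/2$. By (10) and (11), the minimax error is at least a constant times $1/(\bar u\sqrt{\log T})$.

**The second lower bound.** Let the switches be i.i.d. with law $p^*$. Let $q$ be the probability vector with $q_i\propto(p_i^*)^{-\tau}$. Then
$$\Psi'(\tau)=-\sum_iq_i\log p_i^*,\qquad I:=\sum_iq_i\log(sq_i)=\tau\Psi'(\tau)-\Psi(\tau).$$
The derivative of the ratio in (9) has the sign of $\lambda-I$. Hence $I\le\lambda$, with equality unless $\tau=1$. In either case,
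$$\Psi'(\tau)+\lambda-I=\lambda/\Delta. \tag{15}$$

Take $k=\lceil(\Delta/\lambda)\log T\rceil$. Fix letter counts $kq_i+O(1)$ that sum to $k$, and let $W$ be the set of words with these counts. Stirling's formula gives
$$k^{-O(1)}e^{-Ik}\le s^{-k}|W|\le O(e^{-Ik}).$$
Each word of $W$ has probability $p_w^*\asymp e^{-k\Psi'(\tau)}$.

Use Proposition 3 with $d=1$, $L=k$ and the process noise removed. Let $f$ have independent uniform signs on $W$ and vanish elsewhere. Put $\delta^2=c\,e^{(I-\lambda)k}$. For small $c$, all these systems belong to $\mathcal M_\rho$, and (15) gives $\delta^2Tp_w^*\le1/4$.

Even for adaptive inputs, $\theta_{t+1}\cdots\theta_{t+k}$ is independent of $u_t$. By the chain rule and (8), the Kullback–Leibler divergence between two systems differing in one sign is therefore at most $2\delta^2Tp_w^*\le1/2$. By Pinsker's inequality, any estimate of that sign is wrong with average probability at least $1/4$.

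Estimate the signs from the column of $\widehat{\mathcal H}$ indexed by the empty word. The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$. So, for some system in the family, it is at least $1/8$ with probability at least $1/7$. On that event,
$$\|\widehat{\mathcal H}-\mathcal H\|_F^2\ge\tfrac18\delta^2s^{-k}|W|\ge(\log T)^{-O(1)}\,T^{-\Delta}.$$
Together with the first lower bound, this proves the theorem. ∎
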